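\documentclass[10pt,a4paper]{article}
\usepackage[body={15.4cm,23.6cm},top=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zp}{\mathbb{Z}_+}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{Risk Sensitive Portfolio Optimization with Default Contagion\\ and Countably Many Regimes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the risk sensitive portfolio problem of Bo, Liao and Yu for a credit market with default contagion and countably many regimes. Their main theorem states that the exponentially transformed value functions of certain finite state problems converge to a classical solution of the infinite system of dynamic programming equations (DPEs). We give a short proof under the same assumptions: a positive risk sensitivity parameter, a conservative generator and, in each regime, a nonnegative interest rate, a nondegenerate covariance matrix and positive default intensities. After a state-dependent shift, the DPEs become a fixed point equation for a monotone operator which commutes with decreasing limits. This one property solves the finite systems and justifies the passage to the limit. If the regime process does not explode, we also identify the limit with the transformed value function and obtain an optimal feedback strategy, without the uniform bounds on the coefficients previously assumed for this step.

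\vspace{0.3cm}
\noindent{\bf Keywords and phrases:} Risk sensitive control; default contagion; countably many regimes; monotone iteration; verification theorem.
\end{abstract}

\section{Introduction}

An investor in credit sensitive assets is exposed both to changes in the economy and to the effect of one default on the surviving firms. The first risk is commonly modeled by a Markov chain of regimes. For example, Capponi and Figueroa-L\'opez~\cite{CF} optimize a portfolio containing a defaultable security under finitely many regimes. For the second risk, Jiao, Kharroubi and Pham~\cite{JKP} treat successive defaults through a recursive system of BSDEs. Bo, Liao and Yu~\cite{BLY} combine the two under the risk sensitive criterion of Bielecki and Pliska~\cite{BP}, and allow countably many regimes. Their main result, Theorem~4.2 of \cite{BLY}, produces a classical solution of the resulting dynamic programming equations (DPEs) as the limit of problems with finitely many regimes. It requires no bound on the trading strategies and no bound on the coefficients that is uniform in the regime.

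The proof in \cite{BLY} has two stages. The finite systems are solved by induction over default states, using a local Lipschitz estimate, a truncation of the nonlinearity and a comparison theorem for ODEs. The limit is then taken using derivative bounds, the Arzel\`a--Ascoli theorem, an auxiliary linear system for positivity, and uniform convergence of the derivatives. We know of no other proof of the theorem. Sun, Wang and Yan~\cite{SWY} recently used the same induction and truncation for a model with consumption and finitely many regimes. The problem with unobservable regimes is studied by quadratic BSDEs in \cite{BLY2}.

Similar equations occur for risk sensitive Markov decision processes. Ghosh and Saha~\cite{GS} consider bounded rates. Guo, Liu and Zhang~\cite{GLZ} reach unbounded rates under Lyapunov conditions by a compactness argument, and Guo and Zhang~\cite{GZ} justify an increasing value iteration for nonnegative costs. The last two papers assume compact action sets and jump rates that are bounded in the action. Both assumptions fail here.

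Our contribution is a shorter proof of the theorem of Bo, Liao and Yu. The Hamiltonian is an infimum of linear forms in the unknown. Adding a state-dependent multiple of the unknown makes all coefficients of these forms nonnegative. The DPEs then read $\varphi=K\varphi$ for an order-preserving integral operator $K$, and $K$ commutes with decreasing limits because two infima can be interchanged. We use this fact once to solve the finite systems and once to pass to the limit. Strict positivity can be read off the formula for $K$. None of the steps of \cite{BLY} listed above is needed, and no result of \cite{BLY} is used. To identify solutions with value functions, we add a small bank deposit to the wealth, which makes the relevant submartingale bounded. This works for every nonexplosive regime process, so it also removes condition (C.1), consisting of uniform ellipticity and uniform coefficient bounds, from Propositions~4.4 and~4.5 of \cite{BLY}.

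The model and the approximating problems are those of \cite{BLY}, and the tools we apply to them are classical. Iterating the integral form of a backward equation goes back to Feller~\cite{F}. The interchange of infima is the standard argument for monotone decreasing models in dynamic programming, see Bertsekas~\cite{B}. Piunovskiy and Zhang~\cite{PZ} iterate from an upper bound to solve a discounted Bellman equation with unbounded rates. The perturbation of wealth is due to Davis and Norman~\cite{DN}, and Herdegen, Hobson and Jerome~\cite{HHJ} give a version in which a second wealth process is added, as it is here.

Section~\ref{sec:model} recalls the market, and Section~\ref{sec:problem} the control problem and its DPEs. Section~\ref{sec:main} proves the main theorem and the verification results. Two routine facts on feedback strategies are proved in Appendix~\ref{app}.

\section{The Model}\label{sec:model}

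Fix a horizon $T>0$ and a filtered probability space $(\Omega,\mathcal G,\mathbb G,\Pb)$ under the usual conditions, carrying a $d$-dimensional $\mathbb G$-Brownian motion $W$. There are $N$ defaultable stocks and a bank account. We write $e_N$ for the vector of $N$ ones.

\subsection{Regime-Switching Process}

The regime $Y$ is a Markov chain on an at most countable set $D$. Its generator $Q=(q_{il})$ satisfies $q_{il}\ge0$ for $l\ne i$ and $\sum_{l\ne i}q_{il}=-q_{ii}<\infty$. The original market has $D=\Zp=\{1,2,\ldots\}$, while the approximating markets have finite $D$.

We call $Y$ \emph{nonexplosive} if, from every initial state, it a.s.\ has finitely many jumps on $[0,T]$. This is automatic for finite $D$, and it is understood whenever we consider wealth processes. The main theorem involves wealth processes only in the finite markets, so it does not assume that the original chain is nonexplosive.

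\subsection{Credit Risk Model}

The default indicator $Z=(Z_1,\ldots,Z_N)$ has values in $\cS=\{0,1\}^N$. For $z\in\cS$, let $z^j$ be $z$ with its $j$-th entry flipped, and let $z^0=z$. Given intensities $\lambda_j(i,z)>0$, put $\ell_j(i,z):=(1-z_j)\lambda_j(i,z)$. The pair $(Y,Z)$ is a $\mathbb G$-Markov chain whose only transitions are
\[
(i,z)\to(l,z)\ \text{ at rate } q_{il}\quad(l\neq i),\qquad\qquad (i,z)\to(i,z^j)\ \text{ at rate }\ell_j(i,z).
\]
The compensated default processes are $M_j(s):=Z_j(s)-\int_0^s\ell_j(Y(v),Z(v))\,dv$.

\subsection{Price Processes}

The bank account $B$ and the vector $\tilde P$ of stock prices follow
\[
dB=r(Y)B\,ds,\qquad d\tilde P={\rm diag}(\tilde P_-)\big[\mu(Y)\,ds+\sigma(Y)\,dW-dM\big].
\]
For each $i\in D$ we assume that $r(i)\ge0$, $\mu(i)\in\R^N$, and $\sigma(i)\in\R^{N\times d}$ with $\sigma(i)\sigma(i)^\top$ positive definite.

\section{Dynamic Optimization Problem}\label{sec:problem}

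Throughout, $\theta>0$ is the risk sensitivity parameter and $p:=\theta/2$.

\subsection{Formulation of Portfolio Optimization Problem}

In the default state $z$, the fractions of wealth held in the stocks range over
\[
U_z:=\{\pi\in(-\infty,1)^N:\ \pi_j=0\text{ whenever }z_j=1\}.
\]
This notation incorporates the convention of \cite[Sections 3.1 and 4.1]{BLY} that defaulted stocks have weight zero. Start the market at time $t$ in the state $(i,z)$. A \emph{strategy} is a predictable process with $\pi(s)\in U_{Z(s-)}$ and
\begin{equation}\label{eq:int}
\int_t^T\Big(\|\pi(s)\|^2+\sum_{j=1}^N(1-\pi_j(s))^{-p}\Big)ds<\infty\quad\text{a.s.}
\end{equation}
Condition \eqref{eq:int} only says that the stochastic integrals below exist. The wealth is the positive solution of
\begin{equation}\label{eq:wealth}
dX=r(Y)X\,ds+X_-\pi^\top\big[(\mu(Y)-r(Y)e_N)\,ds+\sigma(Y)\,dW-dM\big].
\end{equation}
Let $\Gamma^\pi$ be the stochastic exponential of
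\[
\Pi^\pi:=-p\int_t^\cdot\pi^\top\sigma(Y)\,dW+\sum_{j=1}^N\int_t^\cdot\big((1-\pi_j)^{-p}-1\big)\,dM_j .
\]

\begin{definition}
A strategy is admissible, written $\pi\in\tilde{\mathcal U}$, if it is a feedback function of $(s,X(s-),Y(s-),Z(s-))$ for which \eqref{eq:wealth} has a unique positive solution, and $\Gamma^\pi$ is a martingale.
\end{definition}

The investor maximizes $-\frac1p\log\E[X(T)^{-p}]$. By scaling we may take $X(t)=1$, and we set
\begin{equation}\label{eq:value}
J(\pi;t,i,z):=\E_{t,i,z}\big[X(T)^{-p}\big],\qquad V(t,i,z):=-\frac1p\log\inf_{\pi\in\tilde{\mathcal U}}J(\pi;t,i,z).
\end{equation}
To describe the dynamics of $X^{-p}$, define for $\pi\in U_z$
\begin{align*}
a(\pi;i,z)&:=-pr(i)-p\pi^\top(\mu(i)-r(i)e_N)+\frac{p(1+p)}2\|\sigma(i)^\top\pi\|^2-\sum_{j=1}^N(1+p\pi_j)\ell_j(i,z),\\
b_j(\pi;i,z)&:=(1-\pi_j)^{-p}\ell_j(i,z)\ \ge0 .
\end{align*}
We often omit the arguments $(i,z)$. It\^o's formula applied to \eqref{eq:wealth} gives
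\begin{equation}\label{eq:power}
\frac{d(X^{-p})}{X_-^{-p}}=\Big(a(\pi)+\sum_j\ell_j\Big)ds-p\pi^\top\sigma(Y)\,dW+\sum_j\big((1-\pi_j)^{-p}-1\big)\,dZ_j .
\end{equation}
The right-hand side equals $pL\,ds+d\Pi^\pi$, where $pL:=a+\sum_jb_j$. Thus $J=\E_{t,i,z}[\Gamma^\pi(T)\exp(p\int_t^TL\,ds)]$, which is the form of the criterion used in \cite{BLY}.

\subsection{Dynamic Programming Equations}

For $y=(y_0,\ldots,y_N)$ and bounded $f:D\times\cS\to\R$, let
\begin{align*}
\tilde H(\pi;i,z,y)&:=a(\pi;i,z)\,y_0+\sum_{j=1}^Nb_j(\pi;i,z)\,y_j,\\
\cA^\pi f(i,z)&:=\sum_{l\ne i}q_{il}\big[f(l,z)-f(i,z)\big]+\tilde H\big(\pi;i,z,(f(i,z^j))_{j=0}^N\big).
\end{align*}
The DPE for $\varphi=e^{-pV}$, which is Eq.~(3.15) of \cite{BLY}, is
\begin{equation}\label{eq:dpe}
\partial_t\varphi(t,i,z)+\inf_{\pi\in U_z}\cA^\pi\varphi(t,i,z)=0,\qquad\varphi(T,i,z)=1 .
\end{equation}
A bounded function is a \emph{classical solution} if it is $C^1$ in $t\in[0,T]$ for each $(i,z)$ and satisfies \eqref{eq:dpe} everywhere.

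Let $\psi$ be bounded and $C^1$ in $t$, and let $X$ be the wealth of a strategy $\pi$ from any positive initial value. Then
\begin{equation}\label{eq:ito}
X(s)^{-p}\psi(s,Y(s),Z(s))-\int_t^sX(v)^{-p}\big(\partial_t\psi+\cA^{\pi(v)}\psi\big)(v,Y(v),Z(v))\,dv
\end{equation}
is a local martingale. Indeed, by \eqref{eq:power}, the product $X^{-p}\psi$ has drift $X^{-p}[\partial_t\psi+(a+\sum_j\ell_j)\psi]$ between jumps. From the state $(i,z)$ it jumps by $X_-^{-p}[\psi(s,l,z)-\psi(s,i,z)]$ at rate $q_{il}$, and by $X_-^{-p}[(1-\pi_j)^{-p}\psi(s,i,z^j)-\psi(s,i,z)]$ at rate $\ell_j$. These jumps can be compensated, since $\psi$ is bounded, \eqref{eq:int} holds and each path visits finitely many states. Adding the three contributions gives \eqref{eq:ito}.

\section{Main Results and Verification Theorems}\label{sec:main}

We first rewrite the DPE as a fixed point equation and show that its bounded positive solutions are value functions. Both steps hold for finite and infinite $D$. We then treat the finite state problems and their limit.

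\subsection{Monotone Form of the DPE and Verification}

The function $a(\cdot;i,z)$ is quadratic with positive definite leading part, and $a(0;i,z)\le0$. Hence
\[
a_*(i,z):=\inf_{\pi\in U_z}a(\pi;i,z)\in(-\infty,0],\qquad c(i,z):=-q_{ii}-a_*(i,z)\in[0,\infty).
\]
Define $Gf:=cf+\inf_\pi\cA^\pi f$, that is,
\begin{equation}\label{eq:G}
Gf(i,z)=\inf_{\pi\in U_z}\Big\{\sum_{l\ne i}q_{il}f(l,z)+\big(a(\pi)-a_*\big)f(i,z)+\sum_{j=1}^Nb_j(\pi)f(i,z^j)\Big\}.
\end{equation}
\emph{Every coefficient in \eqref{eq:G} is nonnegative.} The DPE becomes $\partial_t\varphi=c\varphi-G\varphi$, which leads to the operator
\begin{equation}\label{eq:K}
Ku(t,i,z):=e^{-c(i,z)(T-t)}+\int_t^Te^{-c(i,z)(s-t)}\,Gu(s,i,z)\,ds .
\end{equation}
It acts on the set $\cX$ of Borel functions $u:[0,T]\times D\times\cS\to[0,1]$. The integrand is Borel because the infimum in \eqref{eq:G} may be taken over a countable dense subset of $U_z$. Inequalities and limits in $\cX$ are pointwise, and $\one$ is the constant function $1$.

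\begin{lemma}\label{lem:K}
The operator $K$ preserves order, and $e^{-c(T-t)}\le Ku\le1$ for $u\in\cX$. If $u_k\downarrow u$ in $\cX$, then $Gu_k\downarrow Gu$ and $Ku_k\downarrow Ku$.
\end{lemma}

\begin{proof}
By \eqref{eq:G}, $G$ preserves order, and hence so does $K$. The choice $\pi=0$ gives
\[
0\le Gu\le G\one\le c+\cA^0\one=c-pr\le c .
\]
Inserting this in \eqref{eq:K} proves the bounds. Let $u_k\downarrow u$. For fixed $\pi$, the expression in braces in \eqref{eq:G} evaluated at $u_k$ decreases to its value at $u$, by dominated convergence in the series. Since $\inf_k\inf_\pi=\inf_\pi\inf_k$, we get $Gu_k\downarrow Gu$. Dominated convergence in \eqref{eq:K} gives $Ku_k\downarrow Ku$.
\end{proof}

\begin{lemma}\label{lem:reg}
Let $u\in\cX$ and $D'\subseteq D$. Suppose that $u=Ku$ at the regimes in $D'$ and $u=1$ at all other regimes. Then $u$ is positive and $C^1$ in $t$, and it satisfies \eqref{eq:dpe} at every regime in $D'$.
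\end{lemma}

\begin{proof}
By \eqref{eq:K}, each $u(\cdot,i,z)$ is continuous and positive. The series $\sum_{l\ne i}q_{il}u(\cdot,l,z)$ converges uniformly, so it is continuous. The function $y\mapsto\inf_\pi\tilde H(\pi;i,z,y)$ is finite and concave on the open set $(0,\infty)^{N+1}$, so it is continuous there. Thus $Gu(\cdot,i,z)$ is continuous. For $i\in D'$, differentiating \eqref{eq:K} gives $\partial_tu=cu-Gu$, and $u(T,i,z)=1$.
\end{proof}

For $y\in(0,\infty)^{N+1}$, let $\Phi(i,z,y)$ be the minimizer of $\tilde H(\cdot;i,z,y)$ on $U_z$. It exists, is unique and is continuous in $y$ by Lemma~\ref{lem:min}.

\begin{proposition}\label{prop:ver}
Let $Y$ be nonexplosive and let $\psi$ be a bounded positive classical solution of \eqref{eq:dpe}. Then $\psi=e^{-pV}$, and the feedback function $\pi^\psi(s,i,z):=\Phi\big(i,z,(\psi(s,i,z^j))_{j=0}^N\big)$ defines an optimal admissible strategy.
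\end{proposition}

\begin{proof}
The function $\pi^\psi$ is continuous in $s$, so it defines an admissible strategy by Lemma~\ref{lem:adm}. For this strategy the integral in \eqref{eq:ito} vanishes. Hence $X^{-p}\psi$ is a positive local martingale, thus a supermartingale, and $J(\pi^\psi;t,i,z)\le\psi(t,i,z)$.

Now let $\pi$ be any strategy, normalize $X(t)=B(t)=1$, and fix $\varepsilon>0$. By \eqref{eq:wealth}, $X+\varepsilon B$ is the wealth of $\kappa\pi$, where $\kappa:=X_-/(X_-+\varepsilon B)\in(0,1)$. This is again a strategy, because $U_z$ is convex and contains $0$, and $(1-\kappa\pi_j)^{-p}\le1+(1-\pi_j)^{-p}$. By \eqref{eq:dpe} and \eqref{eq:ito}, $(X+\varepsilon B)^{-p}\psi$ is a local submartingale. It is bounded since $B\ge1$, so it is a submartingale. Therefore
\[
(1+\varepsilon)^{-p}\psi(t,i,z)\le\E_{t,i,z}\big[(X(T)+\varepsilon B(T))^{-p}\big]\le J(\pi;t,i,z).
\]
Letting $\varepsilon\downarrow0$ completes the proof.
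\end{proof}

\subsection{Finite State Case of Regime-Switching Process}

From now on $G$ and $K$ refer to the original market, with $D=\Zp$. The $n$-th approximating market of \cite{BLY} has regimes $D_n^0=\{0,1,\ldots,n\}$. Its chain follows $Y$ until $Y$ leaves $\{1,\ldots,n\}$, and is then absorbed at $0$. Thus the coefficients and transition rates within $\{1,\ldots,n\}$ are unchanged, and the rate from $i\geq1$ to $0$ is $\sum_{l>n}q_{il}$. In the absorbing regime,
\[
r(0)=0,\qquad\mu(0)=0,\qquad\lambda_j(0,z)=\frac\theta2,\qquad\sigma(0)\sigma(0)^\top=\frac4{2+\theta}I_N .
\]
Let $V_n$ be the value function \eqref{eq:value} of this market and put $\varphi_n:=e^{-pV_n}$. We also regard $\varphi_n$ as a function on $[0,T]\times\Zp\times\cS$ by setting it equal to $1$ for $i>n$.

\begin{theorem}\label{thm:finite}
The function $\varphi_n$ is the unique positive classical solution of the DPE of the $n$-th market. Moreover, $0<\varphi_{n+1}\le\varphi_n\le1$ and
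\begin{equation}\label{eq:fixn}
\varphi_n(t,i,z)=K\varphi_n(t,i,z)\qquad\text{for }1\le i\le n .
\end{equation}
\end{theorem}

\begin{proof}
For $u\in\cX$, let $K_nu$ equal $Ku$ for $i\le n$ and $1$ for $i>n$. By Lemma~\ref{lem:K}, the iterates $K_n^k\one$ decrease, as $k\to\infty$, to some $u_n\in\cX$ with $u_n=K_nu_n$. Since $K_{n+1}u\le K_nu$ for every $u\in\cX$, induction on $k$ gives $K_{n+1}^k\one\le K_n^k\one$. Hence $u_{n+1}\le u_n$.

It remains to identify $u_n$ with $\varphi_n$. By Lemma~\ref{lem:reg}, $u_n$ is positive and solves \eqref{eq:dpe} for $1\le i\le n$. Set $u_n(t,0,z):=1$. As $u_n=1$ at all regimes $l>n$, these are exactly the equations of the $n$-th market for $1\le i\le n$. Its equation at the regime $0$ holds too, because there
\[
\cA^\pi u_n=\frac{p(1+p)}2\|\sigma(0)^\top\pi\|^2+\sum_{j=1}^N\big[(1-\pi_j)^{-p}-1-p\pi_j\big]\ell_j(0,z)\ge0
\]
by convexity, with equality at $\pi=0$. Proposition~\ref{prop:ver}, applied to this finite market, gives $u_n=\varphi_n$ and the uniqueness.
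\end{proof}

\subsection{Countable State Case of Regime-Switching Process}

We can now prove the main theorem of \cite{BLY}.

\begin{theorem}[{Bo, Liao and Yu \cite[Theorem 4.2]{BLY}}]\label{thm:main}
Let $\theta>0$ and let $Q,r,\mu,\sigma,\lambda$ be as in Section~\ref{sec:model}, with $D=\Zp$. Then $\varphi^*:=\lim_{n\to\infty}\varphi_n$ exists and is a classical solution of \eqref{eq:dpe} on $[0,T]\times\Zp\times\cS$, with
\[
e^{-c(i,z)(T-t)}\le\varphi^*(t,i,z)\le1 .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:finite}, $\varphi_n$ decreases to some $\varphi^*\in\cX$. Fix $(t,i,z)$ and let $n\to\infty$ in \eqref{eq:fixn}. Lemma~\ref{lem:K} gives $\varphi^*=K\varphi^*$ and the bounds. Now apply Lemma~\ref{lem:reg} with $D'=\Zp$.
\end{proof}

\begin{remark}
The uniform convergence used in the original proof follows as a consequence. For fixed $(i,z)$ and $n\geq i$, both $\varphi_n\downarrow\varphi^*$ and $G\varphi_n\downarrow G\varphi^*$ are monotone sequences of continuous functions of $t$ with continuous limits. By Dini's theorem, $\varphi_n$ and $\partial_t\varphi_n=c\varphi_n-G\varphi_n$ converge uniformly on $[0,T]$.
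\end{remark}

The next statement is proved in \cite[Propositions 4.4 and 4.5, Lemma 4.10]{BLY} under the additional condition (C.1). There the approximating strategies stop investing at the first exit from $\{1,\ldots,n\}$, whereas ours resume when the chain returns.

\begin{proposition}\label{prop:count}
In the setting of Theorem~\ref{thm:main}, assume that $Y$ is nonexplosive.
\begin{itemize}
\item[{\rm(i)}] We have $\varphi^*=e^{-pV}$, and $\varphi^*$ is the only bounded positive classical solution of \eqref{eq:dpe}. The feedback $\pi^*:=\pi^{\varphi^*}$ is admissible and optimal.
\item[{\rm(ii)}] Let $\pi^{(n)}(t,i,z)$ equal $\pi^{\varphi_n}(t,i,z)$ for $i\le n$ and $0$ for $i>n$. Then $\pi^{(n)}$ is admissible, and $\pi^{(n)}\to\pi^*$ and $J(\pi^{(n)};\cdot)\to\varphi^*$ pointwise.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:ver}. In (ii), Lemmas~\ref{lem:min} and~\ref{lem:adm} give admissibility and $\pi^{(n)}\to\pi^*$. The quantity $\partial_t\varphi_n+\cA^{\pi^{(n)}}\varphi_n$ vanishes for $i\le n$. For $i>n$ it equals $\sum_{l\ne i}q_{il}(\varphi_n(t,l,z)-1)-pr(i)\le0$. By \eqref{eq:ito}, $X^{-p}\varphi_n$ is a positive local supermartingale under $\pi^{(n)}$, hence a supermartingale. Together with (i), this gives $\varphi^*\le J(\pi^{(n)};\cdot)\le\varphi_n$, and the claim follows.
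\end{proof}

\appendix
\section{Auxiliary Lemmas}\label{app}

\begin{lemma}\label{lem:min}
Fix $(i,z)$. For each $y\in(0,\infty)^{N+1}$, the function $\tilde H(\cdot;i,z,y)$ has a unique minimizer on $U_z$, and this minimizer is continuous in $y$.
\end{lemma}

\begin{proof}
Put $w:=(a-a_*)+\sum_jb_j$. Its sublevel sets in $U_z$ are compact, because $a\to\infty$ as $\|\pi\|\to\infty$, and $b_j\to\infty$ as $\pi_j\uparrow1$ when $z_j=0$. For $\delta\in(0,1)$ and $y\in[\delta,1/\delta]^{N+1}$ we have
\[
\delta w(\pi)\le\tilde H(\pi;i,z,y)-a_*y_0\le\delta^{-1}w(\pi).
\]
So the minimum is attained, and only within the compact set $\{w\le\delta^{-2}w(0)\}$. The minimizer is unique since $a$ is strictly convex and each $b_j$ is convex. If $y^k\to y$ in $(0,\infty)^{N+1}$, the corresponding minimizers stay in one such compact set. Each of their limit points minimizes $\tilde H(\cdot;i,z,y)$, which proves continuity.
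\end{proof}

Only the case of finite $D$ in the next lemma is used for Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:adm}
Let $Y$ be nonexplosive and let $\pi(\cdot,i,z):[0,T]\to U_z$ be continuous for each $(i,z)$. Then $\pi(s,Y(s-),Z(s-))$ is admissible.
\end{lemma}

\begin{proof}
Each path visits finitely many states, so \eqref{eq:int} holds and the linear equation \eqref{eq:wealth} has a unique positive solution. We must show that the positive local martingale $\Gamma=\Gamma^\pi$ is a martingale.

Let $D$ be finite. The integrands in $\Pi^\pi$ are bounded, so $\Pi^\pi$ has bounded jumps and $d\langle\Pi^\pi\rangle\le C\,ds$ for a constant $C$. If $\rho_k$ is the first time that $\Gamma$ exceeds $k$, then
\[
\E[\Gamma(s\wedge\rho_k)^2]\le1+C\int_t^s\E[\Gamma(v\wedge\rho_k)^2]\,dv .
\]
Gronwall's lemma bounds the left-hand side by $e^{CT}$. Hence $\Gamma$ is a square integrable martingale.

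Let $D$ be infinite, say $D=\Zp$, and put $\tau_n:=\inf\{s\ge t:Y(s)>n\}$. The same argument shows that $\Gamma(\cdot\wedge\tau_n)$ is a square integrable martingale. Consider the bounded martingale $\eta(s):=\Pb(\tau_n>T\mid\mathcal G_s)$. With $Q_n:=(q_{il})_{i,l\le n}$, the Markov property gives $\eta(s)=(e^{(T-s)Q_n}e_n)_{Y(s)}$ for $s<\tau_n$, and $\eta(s)=0$ otherwise. So $\eta$ has finite variation and jumps only with $Y$, whereas $\Gamma$ jumps only with $Z$. Their covariation vanishes, and $\Gamma(\cdot\wedge\tau_n)\eta$ is a martingale. By nonexplosion,
\[
\E[\Gamma(T)]\ge\E[\Gamma(T\wedge\tau_n)\eta(T)]=\Pb(\tau_n>T)\longrightarrow1 .
\]
The supermartingale $\Gamma$ therefore has constant expectation, so it is a martingale.
\end{proof}

\end{document}
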